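\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\cS}{\mathcal{S}^*}
\newcommand{\cX}{\mathcal{X}^*}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{Convexification in the data space can destroy the convergence\\ of the regularized proximal Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The inexact regularized proximal Newton method of Liu, Pan, Wu and Yang minimizes $\psi(Ax-b)+g(x)$. It regularizes the Hessian by the $\varrho$th power of the KKT residual, and convexifies it by a multiple of $A^{\top}A$ instead of the usual multiple of the identity. We ask whether this substitution is harmless, and show that it is not. For every $\varrho\in(0,1)$ we construct a convex polynomial on a box in $\R^4$ such that, from an open set of starting points, the iterates accumulate at every point of a segment of minimizers. Convergence also fails for a polynomial loss with the group lasso penalty. We then determine what survives. If $\varrho<1/2$, or if no cluster point is second-order stationary, the KL property makes $Ax^k$ converge, and a KL exponent $\theta$ guarantees the convergence of $x^k$ if and only if $\theta<2/(2+\varrho)$. For $\varrho<1/2$ and second-order stationary cluster points, the exact condition is $\theta<3/(3+\varrho)$. Replacing $A^{\top}A$ by $A^{\top}A+\varepsilon I$ removes both restrictions on $\theta$.
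\end{abstract}

\section{Introduction}\label{sec1}

Let $A\in\R^{m\times n}$ and $b\in\R^m$. We consider the composite problem
\begin{equation}\label{prob}
\min_{x\in\R^n}F(x):=f(x)+g(x),\qquad f(x):=\psi(Ax-b),
\end{equation}
together with a starting point $x^0\in\dom g$, under the following standing assumption.
\begin{assumption}\label{ass1}
\begin{description}
\item[(i)] $\psi:\R^m\to\R$ has a locally Lipschitz Hessian;
\item[(ii)] $g$ is proper, lower semicontinuous, convex, and continuous relative to $\dom g$;
\item[(iii)] the set $\{x\mid F(x)\le F(x^0)\}$ is bounded.
\end{description}
\end{assumption}

At the iterate $x^k$, the inexact regularized proximal Newton method (IRPNM) of Liu, Pan, Wu and Yang \cite{LPWY} models the curvature of $f$ by
\begin{equation}\label{Gk}
G_k=\nabla^2f(x^k)+\Lambda_kA^{\top}A+\mu_kI,\quad
\Lambda_k=a_1[-\lambda_{\min}(\nabla^2\psi(Ax^k-b))]_+,\quad \mu_k=a_2r(x^k)^{\varrho},
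\end{equation}
where $r$ is the KKT residual. The earlier correction of Ueda and Yamashita \cite{Ueda} is a multiple of $[-\lambda_{\min}(\nabla^2f(x^k))]_+I$, which is \eqref{Gk} for the representation $A=I$, $b=0$, $\psi=f$. Moving the correction to the data space $\R^m$ saves an eigenvalue computation when $\psi$ is separable. However, it leaves the kernel of $A$ with no damping other than $\mu_k$, and $\mu_k\to0$ when $\varrho>0$.

\subsection{Related works}

For $\varrho=0$, the iterates of IRPNM converge whenever $F$ has the Kurdyka--{\L}ojasiewicz (KL) property \cite[Theorem 4.1]{LPWY}. The experiments in \cite{LPWY} use $\varrho=0.45$, and for positive $\varrho$ that paper offers two results. Its Theorem 4.3 assumes a H\"olderian error bound on the set $\cX$ of stationary points at which $\nabla^2\psi(Ax-b)\succeq0$. Its Theorem 4.4 assumes $\dist(x,\cS)\le\kappa r(x)^q$ near a cluster point, where $\cS$ is the stationary set and $q>1$. Since $r$ is locally Lipschitz and vanishes on $\cS$, the second hypothesis holds only if all nearby points are stationary. Vom Dahl and Kanzow \cite{DK} combine the same correction with an adaptive regularization parameter, and they also assume an error bound on $\cX$. Error bounds underlie the analyses in \cite{Yue,Mordu,LW} as well. Liu, Pan and Qian \cite{LPQ} obtain convergence from the KL property alone, for a different method whose possibly nonconvex subproblems are regularized by a power of the step length.

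The KL theory of variable metric methods \cite{FGP,Bonettini} does not apply to \eqref{Gk}, because it needs metrics whose eigenvalues stay away from zero. Proximal point methods with semidefinite metrics are studied under monotonicity assumptions in \cite{Bredies,LMN,LRS}, where the basic object is the component of the iterate seen by the metric. On the negative side, Newton's flow can oscillate on a smooth convex function obtained by interpolation \cite{BP}, and BFGS can cycle around nonstationary points of a nonconvex polynomial \cite{Dai}. We know of no example for a regularized proximal Newton method with a convex or a polynomial objective.

These works leave a basic question open. Does the KL property still imply convergence of the iterates when $\varrho>0$, and does the answer depend on having replaced $I$ by $A^{\top}A$?

\subsection{Our contributions}

We show that it does depend on this replacement. For $\varrho\in(0,1/2)$, the method with the Ueda--Yamashita correction converges for every KL function (Corollary \ref{cor}). With the correction in \eqref{Gk}, convergence fails for every $\varrho\in(0,1)$, even with exact subproblem solutions and unit steps. It fails for a convex polynomial on a box (Theorem \ref{thm-box}) and for a polynomial loss with the group lasso penalty (Theorem \ref{thm-group}), in both cases from an open set of starting points. In these examples, the positive part in $\Lambda_k$ switches the method between two metrics. The switching makes $Ax^k$ spiral into its limit, and the weakly damped kernel component turns this shrinking spiral into an oscillation of fixed amplitude.

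We also locate the failure exactly. Suppose that $\varrho<1/2$ or that no cluster point lies in $\cX$. Then $\{Ax^k\}$ has finite length for every KL function (Theorem \ref{thm-Ax}). So does $\{x^k\}$ if the KL exponent satisfies $\theta<2/(2+\varrho)$, and the rate is R-linear for $\theta=1/2$. If $\varrho<1/2$ and a cluster point lies in $\cX$, then $\theta<3/(3+\varrho)$ suffices (Theorem \ref{thm-exp}). Both conclusions fail at equality (Theorems \ref{thm-box} and \ref{thm-two}). The positive results use the inexactness criterion of \cite{LPWY} unchanged and need no error bound.

\subsection{Notation}

We write $[t]_+=\max\{t,0\}$, $\iota_B$ for the indicator function of a set $B$, $\mathcal{P}_g$ for the proximal mapping of $g$, and $\partial F=\nabla f+\partial g$. A sequence has finite length if the norms of its increments are summable. The letters $c$ and $C$ denote positive constants that do not depend on the iteration and may change from line to line. The relation $s\asymp t$ means $ct\le s\le Ct$.

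\section{Preliminaries}\label{sec2}

Let $p(x):=\mathcal{P}_g(x-\nabla f(x))$ and $r(x):=\|x-p(x)\|$. The stationary set is $\cS=\{x\mid r(x)=0\}$. Following \cite{LPWY}, the points of $\cX:=\{x\in\cS\mid\nabla^2\psi(Ax-b)\succeq0\}$ are called second-order stationary. The mapping $\mathcal{P}_g$ is nonexpansive and $x-p(x)-\nabla f(x)\in\partial g(p(x))$. Hence, on bounded sets, $r$ is Lipschitz and
\begin{equation}\label{res}
r(x)\le\dist(0,\partial F(x)),\qquad \dist(0,\partial F(p(x)))\le Cr(x).
\end{equation}

The function $F$ has the KL property at $\overline{x}$ if there are $\varpi>0$ and a continuous concave function $\varphi$ on $[0,\varpi)$, with $\varphi(0)=0$ and with a positive continuous derivative on $(0,\varpi)$, such that
\begin{equation}\label{KL}
\varphi'(F(x)-F(\overline{x}))\dist(0,\partial F(x))\ge1
\end{equation}
for all $x$ near $\overline{x}$ with $0<F(x)-F(\overline{x})<\varpi$. It has exponent $\theta\in[0,1)$ at $\overline{x}$ if one can take $\varphi(t)=Ct^{1-\theta}$, and it then has every larger exponent too. We call $F$ a KL function (of exponent $\theta$) if this holds at every stationary point. If $F$ is constant on a compact set $\Omega$ and has the KL property (of exponent $\theta$) on $\Omega$, then one pair $(\varpi,\varphi)$ (with $\varphi(t)=Ct^{1-\theta}$) serves a whole neighborhood of $\Omega$; see \cite[Lemma 6]{BST} and its proof.

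\section{The method and a merit sequence}\label{sec3}

Fix $a_1\ge1$, $a_2>0$, $\varrho,\eta,\beta\in(0,1)$, $\tau\ge\varrho$ and $\sigma\in(0,1/2)$. Write $r_k:=r(x^k)$, $p^k:=p(x^k)$ and
\begin{gather*}
\ell_k(x):=f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+g(x),\qquad
\Theta_k(x):=\ell_k(x)+\tfrac12\langle x-x^k,G_k(x-x^k)\rangle,\\
R_k(x):=x-\mathcal{P}_g\big(x-\nabla f(x^k)-G_k(x-x^k)\big).
\end{gather*}
Note that $G_k\succeq\mu_kI$. Iteration $k$ of IRPNM \cite[Algorithm 1]{LPWY} consists of three steps.
\begin{enumerate}
\item Find $y^k$ with $\|R_k(y^k)\|\le\eta\min\{r_k,r_k^{1+\tau}\}$ and $\Theta_k(y^k)\le F(x^k)$, and set $d^k:=y^k-x^k$.
\item Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $F(x^k+\alpha d^k)\le F(x^k)-\sigma\alpha\mu_k\|d^k\|^2$.
\item Set $x^{k+1}:=y^k$ if $F(y^k)<F(x^k+\alpha_kd^k)$, and $x^{k+1}:=x^k+\alpha_kd^k$ otherwise.
\end{enumerate}
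We assume that $r_k>0$ for all $k$, since otherwise the method stops at a stationary point. Let $\omega(x^0)$ be the set of cluster points of $\{x^k\}$. The next statement collects Remark 3.1(c) and Proposition 3.1 of \cite{LPWY}; the upper bound on $\|d^k\|$ appears in the proof of the latter.

\begin{proposition}\label{basic}
The sequence $\{x^k\}$ is bounded, $r_k\to0$, and $cr_k\le\|d^k\|\le Cr_k^{1-\varrho}$. The set $\omega(x^0)$ is a nonempty compact subset of $\cS$, on which $F$ equals $\Fb:=\lim_kF(x^k)$.
\end{proposition}

Until the end of Section \ref{sec4} we work under the following assumption.
\begin{assumption}\label{ass2}
Either $\varrho<1/2$ or $\omega(x^0)\cap\cX=\emptyset$.
\end{assumption}

Step 1 gives no control of $\partial F(y^k)$, so we cannot use the KL inequality at the iterates. As in \cite{LPQ}, we use the point $y^k-R_k(y^k)$ instead, although here it enters only the analysis. Put
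\[
e^k:=R_k(y^k),\quad z^k:=y^k-e^k,\quad h^k:=z^k-x^k,\quad \zeta^k:=(I-G_k)e^k,\quad\lambda_k:=\Lambda_k+\mu_k.
\]
Let $\|h\|_k^2:=\Lambda_k\|Ah\|^2+\mu_k\|h\|^2$ be the quadratic form of $G_k-\nabla^2f(x^k)$, and let $D_k:=\|h^k\|_k^2$. For all $h\in\R^n$,
\begin{equation}\label{norms}
c\lambda_k\|Ah\|^2\le\|h\|_k^2\le C\lambda_k\|h\|^2,\qquad
\|(G_k-\nabla^2f(x^k))h\|\le C\sqrt{\lambda_k}\,\|h\|_k .
\end{equation}

\begin{lemma}\label{lem-step}
For all large $k$, the following assertions hold.
\begin{description}
\item[(i)] $\|e^k\|\le C\mu_kr_k$, $\|h^k\|\asymp\|d^k\|$ and $\zeta^k\in\partial\Theta_k(z^k)$.
\item[(ii)] $x^{k+1}=y^k$ and $F(z^k)\le\Theta_k(z^k)-D_k/4$.
\item[(iii)] $\|e^k\|+\dist(0,\partial F(z^k))\le C\sqrt{\lambda_kD_k}$.
\end{description}
\end{lemma}
\begin{proof}
{\bf(i)} The first bound follows from Step 1 and $\tau\ge\varrho$. By Proposition \ref{basic} it gives $\|e^k\|=o(\|d^k\|)$, and hence the second. The definition of $R_k$ yields $e^k-\nabla f(x^k)-G_kd^k\in\partial g(z^k)$. Adding $\nabla f(x^k)+G_kh^k$ gives the inclusion.

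{\bf(ii)} We have $\|d^k\|=o(\lambda_k)$. Indeed, if $\varrho<1/2$, then $r_k^{1-\varrho}=o(\mu_k)$, and if $\omega(x^0)\cap\cX=\emptyset$, then $\liminf_k\Lambda_k>0$. For $h\in\{d^k,h^k\}$, Taylor's formula for $\psi$ and \eqref{norms} now give
\[
F(x^k+h)\le\Theta_k(x^k+h)-\tfrac12\|h\|_k^2+C\|Ah\|^3\le\Theta_k(x^k+h)-\big(\tfrac12-o(1)\big)\|h\|_k^2 .
\]
Taking $h=d^k$ shows that $\alpha_k=1$, because $\sigma<1/2$. Taking $h=h^k$ gives the inequality.

{\bf(iii)} By (i), $\|e^k\|\le C\mu_k\|h^k\|\le C\sqrt{\mu_kD_k}$, and $\zeta^k+\nabla f(z^k)-\nabla f(x^k)-G_kh^k\in\partial F(z^k)$. By \eqref{norms}, this vector has norm at most $C(\|e^k\|+\|Ah^k\|^2+\sqrt{\lambda_kD_k})$. Finally, $\|Ah^k\|^2\le\lambda_k\|Ah^k\|\le C\sqrt{\lambda_kD_k}$.
\end{proof}

The next lemma supplies the merit sequence that replaces $\{F(x^k)\}$.

\begin{lemma}\label{lem-merit}
There is $C_0>0$ such that $W_k:=F(z^k)-\Fb+C_0\|e^k\|^2$ tends to $0$ and, for all large $k$, is positive and satisfies
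\begin{align}
W_{k-1}-W_k&\ge c(D_k+r_k^2),\label{dec}\\
W_k+D_k/4&\le F(p^k)-\Fb+Cr_k^2.\label{upper}
\end{align}
\end{lemma}
\begin{proof}
The point $p^k$ minimizes the $1$-strongly convex function $\ell_k+\frac12\|\cdot-x^k\|^2$, and $x^k-z^{k-1}=e^{k-1}$. Hence $\ell_k(p^k)\le\ell_k(z^{k-1})+\frac12\|e^{k-1}\|^2-\frac12r_k^2$. Also, $\ell_k(z^{k-1})\le F(z^{k-1})+C\|e^{k-1}\|^2$. Let $\Gamma\ge1$ bound all $\|G_k\|$, and put $t:=1/(4\Gamma)$ and $\widetilde z:=(1-t)z^{k-1}+tp^k$. Then $\|\widetilde z-x^k\|^2\le2\|e^{k-1}\|^2+2t^2r_k^2$. By the convexity of $\ell_k$, there is $C_0>0$ with
\begin{equation}\label{minTheta}
\min\Theta_k\le\Theta_k(\widetilde z)\le F(z^{k-1})+C_0\|e^{k-1}\|^2-(t/2-\Gamma t^2)r_k^2=\Fb+W_{k-1}-tr_k^2/4 .
\end{equation}
Since $\Theta_k$ is $\mu_k$-strongly convex, Lemma \ref{lem-step}(i) gives $\Theta_k(z^k)-\min\Theta_k\le\|\zeta^k\|^2/(2\mu_k)=o(r_k^2)$. Together with Lemma \ref{lem-step}(ii) and $\|e^k\|^2=o(r_k^2)$, this yields
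\[
W_k+D_k/4\le\min\Theta_k-\Fb+o(r_k^2).
\]
Now \eqref{dec} follows from \eqref{minTheta}, and \eqref{upper} follows from $\min\Theta_k\le\Theta_k(p^k)\le F(p^k)+Cr_k^2$. The points $z^k$ and $p^k$ lie in $\dom g$ and approach $\omega(x^0)$, so $F(z^k)$ and $F(p^k)$ tend to $\Fb$ by Assumption \ref{ass1}(ii). Thus $W_k$ eventually decreases strictly to $0$, and is therefore positive.
\end{proof}

\section{Convergence analysis}\label{sec4}

Throughout this section $k$ is large. Adapting a case distinction from the rate analysis in \cite{AB}, we call $k$ \emph{slow} if $W_k\ge W_{k-1}/2$, and \emph{fast} otherwise. For each fixed $a\in(0,1]$,
\begin{equation}\label{tele}
C\,(W_{k-1}^a-W_k^a)\ge
\begin{cases}W_{k-1}^{a-1}(W_{k-1}-W_k)&\text{for all }k,\\ W_{k-1}^a&\text{for fast }k.\end{cases}
\end{equation}

\subsection{Convergence under the KL property}

\begin{theorem}\label{thm-Ax}
If Assumption \ref{ass2} holds and $F$ has the KL property on $\omega(x^0)$, then $\{Ax^k\}$ has finite length and $\sum_kr_k<\infty$.
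\end{theorem}
\begin{proof}
Let $\chi_k:=\sqrt{D_k/\lambda_k}$. The sequence $\{\lambda_k\}$ is bounded and $r_{k+1}\le r(z^k)+C\|e^k\|$. So \eqref{res}, \eqref{norms} and Lemma \ref{lem-step}(iii) give
\begin{equation}\label{chi}
\|Ah^k\|+\|e^k\|+\|Ad^k\|+r_{k+1}\le C\chi_k .
\end{equation}
Let $k$ be slow. By \eqref{dec}, $\|e^k\|^2=o(W_{k-1})$, and hence $F(z^k)-\Fb\ge W_{k-1}/4$. Since $\varphi'$ is nonincreasing, \eqref{KL} at $z^k$ gives $1\le C\varphi'(W_{k-1}/4)\sqrt{\lambda_kD_k}$. We multiply by $\chi_k$ and use \eqref{dec} and the concavity of $\varphi$:
\begin{equation}\label{slow}
\chi_k\le C\varphi'(W_{k-1}/4)(W_{k-1}-W_k)\le C\big[\varphi(W_{k-1}/4)-\varphi(W_k/4)\big].
\end{equation}
For fast $k$ we use \eqref{norms}, Proposition \ref{basic} and \eqref{dec}:
\begin{equation}\label{fast}
\chi_k\le C\|h^k\|\le Cr_k^{1-\varrho}\le CW_{k-1}^{(1-\varrho)/2}.
\end{equation}
In view of \eqref{tele}, both bounds telescope, and so
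\begin{equation}\label{tail}
\textstyle\sum_{i\ge k}\chi_i\le C\big[\varphi(W_{k-1}/4)+W_{k-1}^{(1-\varrho)/2}\big].
\end{equation}
The theorem follows from \eqref{chi}.
\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm-Ax}, $\{x^k\}$ has finite length if $A$ is injective or if $g$ is polyhedral.
\end{corollary}
\begin{proof}
The first case is immediate. Let $g$ be polyhedral. By Lemma \ref{lem-step}(i),
\begin{equation}\label{incl}
\zeta^k-\mu_kh^k\in\partial g(z^k)+\operatorname{range}A^{\top}.
\end{equation}
The left side tends to $0$, and the right side runs through finitely many closed sets. Hence the right side contains $0$ for large $k$. This means that $g(z^k)=\overline g(Az^k)$, where $\overline g(t):=\inf\{g(x)\mid Ax=t\}$. The function $\overline g$ is polyhedral and has a finite value, so it is proper and Lipschitz on its domain. We apply Hoffman's bound \cite{Hoffman} at $z^{k-1}$ to the linear system $Ax=Az^k$, $(x,\overline g(Az^k))\in\operatorname{epi}g$, whose coefficient matrix does not depend on $k$. It gives a point $\widehat z$ with
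\[
A\widehat z=Az^k,\qquad g(\widehat z)=g(z^k),\qquad\|\widehat z-z^{k-1}\|\le C\|A(z^k-z^{k-1})\| .
\]
With $x':=x^k+\zeta^k/\mu_k$, inclusion \eqref{incl} gives $\langle x'-z^k,\widehat z-z^k\rangle\le0$, and hence $\|x'-z^k\|\le\|x'-\widehat z\|$. Since $z^k-z^{k-1}=h^k+e^{k-1}$, we obtain from \eqref{chi} that
\[
\|h^k\|\le\|\widehat z-x^k\|+2\|\zeta^k\|/\mu_k\le C(\|Ah^k\|+\|e^{k-1}\|+r_k)\le C(\chi_k+\chi_{k-1}).
\]
The last expression is summable by \eqref{tail}.
\end{proof}

\begin{remark}\label{rem-fix}
{\bf(a)} Let $\varepsilon>0$. Replacing $A^{\top}A$ by $A^{\top}A+\varepsilon I$ in \eqref{Gk} amounts to running IRPNM with $\widetilde Ax=(Ax,\sqrt\varepsilon x)$, $\widetilde b=(b,0)$ and $\widetilde\psi(t,t')=\psi(t)$. This changes none of $F$, $r$, $\Lambda_k$ and $\cX$, and $\widetilde A$ is injective. Under Assumption \ref{ass2}, the modified method therefore converges for every KL function. It needs no further eigenvalues, and the superlinear convergence result \cite[Theorem 4.3]{LPWY} still applies to it.

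{\bf(b)} The $\ell_1$-regularized Student's $t$-regression and the image restoration model in \cite[Section 5]{LPWY} have a polyhedral $g$ and a coercive objective that is definable in an o-minimal structure, hence KL. For $\varrho=0.45$ their iterates thus converge for all data and all starting points.
\end{remark}

\subsection{Convergence under a KL exponent}

For general $A$ and $g$, we pass from $\chi_k$ to the full step through
\begin{equation}\label{cond}
\|h^k\|\le\sqrt{D_k/\mu_k}=\sqrt{\lambda_k/\mu_k}\;\chi_k .
\end{equation}

\begin{theorem}\label{thm-exp}
Suppose that Assumption \ref{ass2} holds and that $F$ has the KL property of exponent $\theta\in[1/2,1)$ on $\omega(x^0)$.
\begin{description}
\item[(i)] If $\theta<2/(2+\varrho)$, then $\{x^k\}$ has finite length and converges to some $\overline x\in\cS$. The rate is R-linear for $\theta=1/2$. For $\theta>1/2$ we have $\|x^k-\overline x\|=O(k^{-\gamma/(2\theta-1)})$, where $\gamma:=1-\theta-\theta\varrho/2$.
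\item[(ii)] If $\omega(x^0)\cap\cX\ne\emptyset$ (so that $\varrho<1/2$) and $\theta<3/(3+\varrho)$, then $\{x^k\}$ has finite length.
\end{description}
\end{theorem}
\begin{proof}
By \eqref{KL} and \eqref{res}, $F(p^k)-\Fb\le Cr_k^{1/\theta}$. Since $1/\theta\le2$, inequality \eqref{upper} gives
\begin{equation}\label{mulow}
r_k\ge c(W_k+D_k)^{\theta},\qquad\mu_k\ge c(W_k+D_k)^{\theta\varrho}.
\end{equation}

{\bf(i)} Here $\gamma>0$. For slow $k$, \eqref{cond}, \eqref{slow} and \eqref{mulow} give $\|h^k\|\le CW_{k-1}^{\gamma-1}(W_{k-1}-W_k)$. For fast $k$, \eqref{cond}, \eqref{mulow} and \eqref{dec} give $\|h^k\|\le CD_k^{(1-\theta\varrho)/2}\le CW_{k-1}^{\gamma}$. By \eqref{tele}, $\sum_{i\ge k}\|d^i\|\le CW_{k-1}^{\gamma}$, which proves that the length is finite.

For the rates, \eqref{dec} and \eqref{mulow} give $W_{k-1}-W_k\ge cW_k^{2\theta}$. If $\theta=1/2$, then $W_k$ decays geometrically. If $\theta>1/2$, then $W_k^{1-2\theta}-W_{k-1}^{1-2\theta}\ge c$: for slow $k$ by the mean value theorem, and for fast $k$ directly. Hence $W_k=O(k^{-1/(2\theta-1)})$.

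{\bf(ii)} Since $3/(3+\varrho)>3/4$, we may assume $\theta\ge3/4$, so that $1-\theta\le(1-\varrho)/2$. Take $\overline x\in\omega(x^0)\cap\cX$. By Theorem \ref{thm-Ax}, $Ax^k\to A\overline x$. Since $\nabla^2\psi(A\overline x-b)\succeq0$, the bounds \eqref{chi} and \eqref{tail} give
\[
\Lambda_k\le C\|Ax^k-A\overline x\|\le CW_{k-1}^{1-\theta}.
\]
For slow $k$ we thus have $\lambda_k/\mu_k\le1+CW_{k-1}^{1-\theta-\theta\varrho}$. By \eqref{cond} and \eqref{slow},
\[
\|h^k\|\le C\big(W_{k-1}^{-\theta}+W_{k-1}^{\gamma'-1}\big)(W_{k-1}-W_k),\qquad\gamma':=\tfrac12\big(3-(3+\varrho)\theta\big)\in(0,1).
\]
For fast $k$ we use \eqref{fast}. Both bounds are summable by \eqref{tele}.
\end{proof}

\section{Counterexamples}\label{sec5}

We now drop Assumption \ref{ass2}. The subproblems are solved exactly, which Step 1 always permits. The data of each example depend only on $\varrho$, and the other parameters of the method are arbitrary.

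When describing one iteration we omit the index $k$. A subscript $+$ marks a quantity evaluated at $y^k$, and $\Delta$ marks its increment from $x^k$ to $y^k$. Each example has a block $u$ of variables that tends to $0$. We write $\delta:=\|u\|$, and the symbols $O$, $o$ and $\asymp$ refer to $\delta\to0$, uniformly in the other variables. At the points considered, $\dist(0,\partial F(x))=o(\delta)$, the partial gradient $\nabla_uF$ is Lipschitz, and no constraint or kink involving $u$ is active at $x$ or $p(x)$. Hence \eqref{res} and the strong convexity of the subproblem give
\begin{equation}\label{exact}
c\|\nabla_uF(x)\|\le r(x)\le\dist(0,\partial F(x)),\qquad\|d\|\le\dist(0,\partial F(x))/\mu .
\end{equation}

\subsection{Rotation and relaxation}

For $u=\delta(\cos\phi,\sin\phi)\in\R^2$ and $N>4$, put
\[
Q_0(u):=(u_1^2+u_2^2)^2+u_1u_2(u_2^2-u_1^2),\qquad Q:=Q_0^{N/4},\qquad S(\phi):=\tfrac12\cos2\phi .
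\]
The second term of $Q_0$ equals $-\frac14\operatorname{Im}(u_1+iu_2)^4$, whose Hessian has the eigenvalues $\pm3\delta^2$. Therefore $\frac34\delta^4\le Q_0\le\frac54\delta^4$ and $\nabla^2Q_0\succeq\delta^2I$, and hence $\nabla^2Q\succeq c\delta^{N-2}I$. In the examples, $u$ contributes $\Delta u_1^2+4\Delta u_2^2$ to $\|Ad\|^2$ and $\Delta u_1^2+\frac14\Delta u_2^2$ to $\|d\|^2$. So the last two terms of $G_k$ act on $u$ through
\[
K:=\operatorname{Diag}(\Lambda+\mu,\,4\Lambda+\mu/4)=\lambda\operatorname{Diag}(1,\kappa),\qquad\lambda=\Lambda+\mu,\quad\kappa\in[1/4,4].
\]
The first lemma shows that switching $\Lambda$ on and off by quadrants makes $u$ rotate. State-dependent switching is a classical way to create spirals from stable systems; see \cite{Liberzon}.

\begin{lemma}\label{lem-rot}
Let $j\in\{3,4\}$. There is $\varepsilon_0>0$, depending only on $N$, such that the conditions
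\[
\Lambda\asymp\delta^{j-2}[\sin2\phi]_+,\quad\delta^{N-2}=o(\mu),\quad\mu=o(\delta^{j-2}),\quad\|K\Delta u+\nabla Q(u)\|\le\varepsilon_0\delta^{N-1}
\]
imply $\Delta\phi\asymp\delta^{N-2}/\lambda=o(1)$ for small $\delta$. Along a sequence of such steps with $\delta_k\to0$, the angles $\phi_k$ eventually increase and tend to $\infty$.
\end{lemma}
\begin{proof}
We have $\|\Delta u\|=O(\delta^{N-1}/\lambda)=o(\delta)$ and
\begin{equation}\label{wedge}
\lambda\kappa\,(u_1\Delta u_2-u_2\Delta u_1)\ge\tfrac N4Q_0^{N/4-1}\delta^4\,T-4\varepsilon_0\delta^N,
\end{equation}
where $T:=\delta^{-4}(\kappa u_2\partial_1Q_0-u_1\partial_2Q_0)$. With $a:=\frac12\sin2\phi$, direct differentiation gives
\[
T=\cos^4\phi+\kappa\sin^4\phi+a\big[4(\kappa-1)-3(\kappa+1)a\big].
\]
The first two terms add up to at least $1/5$. For the last term there are three cases.
\begin{itemize}
\item If $a\le0$, then $\Lambda=0$ and $\kappa=1/4$. The bracket is at most $-3+15/8$, so the term is nonnegative.
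\item If $a>0$ and $\kappa\ge11/5$, the bracket is at least $(5\kappa-11)/2$, so the term is nonnegative.
\item If $a>0$ and $\kappa<11/5$, then $\Lambda\le2\mu$. Hence $a=O(\mu/\delta^{j-2})$, and the term is $o(1)$.
\end{itemize}
Thus $T\ge1/6$ for small $\delta$. If $\varepsilon_0$ is small in terms of $N$, the right side of \eqref{wedge} is at least $c\delta^N$. Since $u_1\Delta u_2-u_2\Delta u_1=\delta\delta_+\sin\Delta\phi$, the estimate for $\Delta\phi$ follows. Finally, $|\Delta\log\delta|\le C\|\Delta u\|/\delta\le C\Delta\phi$, so $\delta_k\to0$ forces $\phi_k\to\infty$.
\end{proof}

The second lemma describes a kernel variable that is attracted to the moving target $S(\phi_k)$.

\begin{lemma}\label{lem-relax}
Let $\phi_k$ increase to $\infty$ with $\phi_{k+1}-\phi_k\to0$, and let $\{v_k\}$ be a bounded sequence with
\[
v_{k+1}-v_k=t_k\big(S(\phi_k)-v_k+o(1)\big),\qquad c_k[\sin2\phi_k]_+(\phi_{k+1}-\phi_k)\le t_k\le1,
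\]
where $c_k>0$. If $\liminf_kc_k>0$, then $\{v_k\}$ does not converge. If $c_k\to\infty$, then every point of $[-\frac12,\frac12]$ is a cluster point of $\{v_k\}$.
\end{lemma}
\begin{proof}
Let $J\subset(0,\pi/2)$ be a nondegenerate closed interval. The sets $I_i:=\{k\mid\phi_k\in J+2\pi i\}$ are blocks of consecutive indices. For large $i$ we have $T_i:=\sum_{k\in I_i}t_k\ge c\min_{k\in I_i}c_k$.

Suppose that $\liminf_kc_k>0$ and $v_k\to v^*$. Choose $J$ such that $S-v^*$ has no zero in $J$. Then $v_k$ changes by at least $cT_i$ across the block $I_i$. Since $\liminf_iT_i>0$, this contradicts convergence.

Now let $c_k\to\infty$. The value after the block $I_i$ is a convex combination of the value before it and of numbers within $o(1)$ of the interval $S(J)$. The weight of the former is $\prod_{k\in I_i}(1-t_k)\le\exp(-T_i)\to0$. So $S(J)$ contains a cluster point. The claim follows because $J$ is arbitrary and the cluster set is closed.
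\end{proof}

\subsection{A convex polynomial and the threshold $3/(3+\varrho)$}

\begin{theorem}\label{thm-box}
There are instances of \eqref{prob} that satisfy Assumption \ref{ass1}, with $A\in\R^{3\times4}$ of full row rank, and that have the following properties.
\begin{description}
\item[(i)] For each $\varrho\in(0,1)$: $\psi$ is a polynomial, $g$ is a polynomial plus the indicator of a box, $F$ is convex, and $\arg\min F$ is a nondegenerate segment. For all $x^0$ in a nonempty open set, $\omega(x^0)=\arg\min F$.
\item[(ii)] For each $\varrho\in(0,1/2)$: $F$ is a KL function of exponent $3/(3+\varrho)$, $\cS=\cX$, and $\{x^k\}$ does not converge for some $x^0$. If $\varrho$ is rational, $\psi$ and $g$ are semialgebraic.
\end{description}
\end{theorem}
\begin{proof}
For (i), let $j=4$ and let $N$ be a multiple of $4$ with $(N-1)\varrho>4$ and $(N-1)(1-\varrho)>1$. For (ii), let $j=3$ and $N=1+3/\varrho$, so that again $(N-1)(1-\varrho)>1$. Write $x=(x_1,x_2,w,v)$ and $u=(x_1,2x_2)$. Set $b=0$, $B:=[-\frac18,\frac18]^2\times[0,1]\times[-\frac12,\frac12]$ and
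\begin{gather*}
Ax:=(x_1,4x_2,w),\qquad\psi(t):=-\tfrac14t_1t_2t_3^2\|t\|^{j-4},\qquad
H(u,v):=Q(u)+\varepsilon\delta^N(v-S(\phi))^2,\\
g(x):=H(u,v)+w+\tfrac12w^2(1+\delta^2)+\iota_B(x),
\end{gather*}
where $\varepsilon>0$ is small in terms of $N$. Thus $f(x)=-\frac12u_1u_2w^2\|Ax\|^{j-4}$. Since $\delta^2S(\phi)=\frac12(u_1^2-u_2^2)$, the data are polynomial in case (i), and semialgebraic whenever $N$ is rational. For $j=3$, the function $\psi$ is positively homogeneous of degree $3$ and smooth off the origin, so its Hessian is Lipschitz.

\emph{Convexity.} On $B$ we have $\nabla^2_{uu}H\succeq(c-C\varepsilon)\delta^{N-2}I$, $\|\nabla^2_{uv}H\|\le C\varepsilon\delta^{N-1}$ and $\partial_v^2H=2\varepsilon\delta^N$. For small $\varepsilon$ the Schur complement of the last entry is positive semidefinite, so $H$ is convex. Next let $E$ be a positive semidefinite quadratic form. The second derivative of $w^2(1+E(u))$ along $(\dot u,\dot w)$ is at least
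\[
2(1+E(u))\dot w^2-8|w\dot w|\sqrt{E(u)E(\dot u)}+2w^2E(\dot u),
\]
which is nonnegative where $E(u)\le1/3$. On $B$ we have $\delta^2\le5/64$. The choice $E=\delta^2$ shows that $g$ is convex, and the choice $E=\delta^2-u_1u_2$ shows that $F$ is convex when $j=4$.

\emph{Stationary points.} Since $|\partial_wf|\le|u_1u_2|\le1/32$, we have $\partial_wF\ge1/2$ on $B$. Hence $\dist(0,\partial F(x))\ge1/2$ whenever $w>0$. On the face $w=0$, $F$ equals the convex function $H\asymp\delta^N$. Therefore $\cS=\arg\min F=\{x\in B\mid u=0,\ w=0\}$. This set equals $\cX$ because $\nabla^2\psi(0)=0$. Euler's identity $\langle u,\nabla_uH\rangle=NH$ gives $\|\nabla_uH\|\asymp\delta^{N-1}$. So $F$ is a KL function of exponent $1-1/N$, which is $3/(3+\varrho)$ in case (ii).

\emph{One iteration.} Let $x\in B$ with $w=0$ and small $\delta>0$. Then $\nabla f(x)=0$ and $\nabla^2\psi(Ax)=\operatorname{Diag}(0,0,-u_1u_2\|Ax\|^{j-4})$. The normal cone of $B$ absorbs the derivative in $w$, so $\dist(0,\partial F(x))=O(\delta^{N-1})$. With \eqref{exact} we get
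\[
\Lambda\asymp\delta^{j-2}[\sin2\phi]_+,\qquad r(x)\asymp\delta^{N-1},\qquad\mu\asymp\delta^{(N-1)\varrho},\qquad\|d\|=o(\delta).
\]
The matrix $G$ is diagonal and $g$ increases with $w$. Hence $w_+=0$, and $(u_+,v_+)$ minimizes
\[
H(u_+,v_+)+\tfrac12\langle\Delta u,K\Delta u\rangle+\tfrac12\mu\,\Delta v^2
\]
over the face $w=0$ of $B$. In particular $F(y)\le F(x)-\frac12\mu\|d\|^2$, so the unit step is accepted. Optimality in $u$ gives
\[
K\Delta u=-\nabla_uH(u_+,v_+)=-\nabla Q(u)+(O(\varepsilon)+o(1))\delta^{N-1},
\]
where the constant in $O(\varepsilon)$ depends only on $N$. Thus Lemma \ref{lem-rot} applies. Minimization in $v$ gives a convex combination of $v$ and $S(\phi_+)$, which is feasible:
\[
\Delta v=t\,(S(\phi_+)-v),\qquad t=\frac{2\varepsilon\delta_+^N}{\mu+2\varepsilon\delta_+^N}\asymp\frac{\delta^N}{\mu}.
\]
Since $\lambda\ge\Lambda$, Lemma \ref{lem-rot} yields
\begin{equation}\label{ratio}
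t\ge c\,\delta^{\,j-(N-1)\varrho}\,[\sin2\phi]_+\,\Delta\phi .
\end{equation}

\emph{The whole sequence.} Start with $w=0$ and small $\delta_0>0$. Since $F\asymp\delta^N$ decreases, $0<\delta_k\le C\delta_0$, and the description above holds for all $k$. By Proposition \ref{basic}, $r_k\to0$, and so $\delta_k\to0$. The exponent in \eqref{ratio} is negative in case (i) and zero in case (ii). Lemmas \ref{lem-rot} and \ref{lem-relax} give the assertions for such a starting point, which we call $\widehat x$.

\emph{An open set of starting points.} The subproblem solution $y$ depends continuously on $x$ near $\widehat x$. The $w$-component of $\nabla f(x)+G(y-x)$ vanishes at $\widehat x$, so its modulus is below $1$ nearby. Because of the term $w$ in $g$, this forces $w_+=0$. The test for the unit step holds strictly at $\widehat x$, hence also nearby in $B$. So every $x^0\in B$ near $\widehat x$ is mapped in one step to a point of the type just treated.
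\end{proof}

\subsection{The threshold $2/(2+\varrho)$}

For a general KL function no rotation is needed, since the oscillating target can be built into $g$.

\begin{theorem}\label{thm-two}
For each $\varrho\in(0,1)$ there is an instance of \eqref{prob} in $\R^2$ that satisfies Assumption \ref{ass1}, with a quadratic $\psi$ and $\cX=\emptyset$, such that $F$ is a KL function of exponent $2/(2+\varrho)$ and $\{x^k\}$ does not converge.
\end{theorem}
\begin{proof}
Let $N:=1+2/\varrho$, $x=(u,v)$, $Ax=u$, $b=0$ and $\psi(u)=-u^2/2$. With $\phi:=\frac12\log(1/u)$ and $B:=[0,\overline u]\times[-\frac12,\frac12]$, put
\[
F(x):=u^N\big(1+(v-S(\phi))^2\big)+\iota_B(x),\qquad g(x):=F(x)+u^2/2,
\]
extended continuously to $u=0$. We have $\partial_u^2g=1+o(1)$, $\partial_u\partial_vg=O(u^{N-1})$ and $\partial_v^2g=2u^N$, so $g$ is convex if $\overline u$ is small. Moreover, $(N-1)u^{N-1}\le\partial_uF\le(2N+1)u^{N-1}$ and $F\asymp u^N$ on $B$. Hence $F$ is a KL function of exponent $1-1/N=2/(2+\varrho)$. By \eqref{exact}, $\mu\asymp u^2$.

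The subproblem minimizes $F(y)+\frac12(a_1+\mu)\Delta u^2+\frac12\mu\Delta v^2$, so the unit step is accepted. If $0<u<\overline u$, the optimality conditions give $0<u_+<u$ and $u-u_+\asymp u_+^{N-1}$. Thus $u_k\downarrow0$ and $\Delta\phi\asymp u^{N-2}$. As in the preceding proof, $\Delta v=t(S(\phi_+)-v)$ with $t\asymp u^N/\mu\asymp\Delta\phi$. By Lemma \ref{lem-relax}, $\{v_k\}$ does not converge.
\end{proof}

\subsection{The group lasso penalty}

The failure does not require a specially designed $g$. The experiments in \cite{LPWY} use the $\ell_1$-norm and the group lasso norm. Corollary \ref{cor} covers the former, and the next result shows that it cannot be extended to the latter. The proof is longer and is given in Appendix \ref{app}.

\begin{theorem}\label{thm-group}
Let $g(x)=|x_1|+|x_2|+|x_3|+\|(x_4,x_5)\|+\|(x_6,x_7)\|$. For each $\varrho\in(0,1)$ there are a matrix $A\in\R^{6\times7}$ of full row rank, a vector $b$ and a polynomial $\psi$ such that $F$ is coercive and, for all $x^0$ in a nonempty open set, $\omega(x^0)$ contains a nondegenerate segment of global minimizers of $F$.
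\end{theorem}

\section{Conclusions}\label{sec6}

Convexifying the Hessian in the data space preserves the convergence of $Ax^k$ under Assumption \ref{ass2} and the KL property. It can destroy the convergence of $x^k$, even for a convex polynomial or a group lasso problem. Under Assumption \ref{ass2}, the KL exponents that exclude this are exactly those below $2/(2+\varrho)$, or below $3/(3+\varrho)$ at second-order stationary cluster points. The additional term $\varepsilon\Lambda_kI$ excludes it for all KL functions.

Two cases remain open. Our positive results do not cover $\varrho\ge1/2$ when a cluster point lies in $\cX$. Also, the example in Theorem \ref{thm-two} is not semialgebraic, and we do not know whether convergence can fail for semialgebraic data when no cluster point lies in $\cX$.

\appendix
\section{Proof of Theorem \ref{thm-group}}\label{app}

\emph{The instance.} Let $N$ be a large multiple of $4$, and let $M$ be the even integer with
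\begin{equation}\label{M1}
N-8\le2M-(N-1)\varrho<N-4 .
\end{equation}
Since $M/N\to(1+\varrho)/2$, we can fix $N$ so large that $(N-1)\varrho>2$, $(N-1)(1-\varrho)>1$ and
\begin{equation}\label{M2}
8<M<N<2M,\qquad M-2+2(N-1)(1-\varrho)>N .
\end{equation}
Write $x=(x_1,x_2,w,v_1,s_1,v_2,s_2)$ and put
\[
u:=(x_1-1,\,2x_2-2),\qquad e:=v_1+v_2-2,\qquad v:=(v_1-v_2)/2 .
\]
Let $P=(P_1,P_2)$, where $P_{1,2}(u):=\delta^M(2\pm S(\phi))$ are polynomials of degree $M$. Define $A$, $b$ and $\psi$ by $Ax-b:=(u_1,2u_2,w,s_1,s_2,e)$ and
\[
f(x):=Q(u)+\tfrac12\|s-P(u)\|^2+\tfrac12e^2-\tfrac12u_1u_2w^2+w^4-x_1-x_2-v_1-v_2 .
\]
If $|u_1u_2|\le1$, then $u_1u_2w^2\le|w|+w^4$. Otherwise $u_1u_2w^2\le w^4+\delta^4/16\le w^4+Q$. Therefore
\[
F(x)\ge\tfrac12\big(Q(u)+\|s-P(u)\|^2+e^2+|w|\big)+\textstyle\sum_i(|v_i|-v_i).
\]
So $F$ is coercive and nonnegative. It vanishes where $u=s=0$, $w=e=0$ and $|v|\le1$.

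\emph{An invariant set.} Put $\xi_i:=s_i/\|(v_i,s_i)\|$, so that $\nabla_sF=s+\xi-P(u)$ where $v_1,v_2>0$. Let $\mathcal{R}$ be the set of points with
\[
w=0,\qquad\delta>0,\qquad|v|\le3/4,\qquad|e|\le\delta^N,\qquad\|s+\xi-P(u)\|\le\delta^N .
\]
It contains points with arbitrarily small $\delta$, because $s_i\mapsto s_i+\xi_i$ maps $\R$ onto $\R$ when $v_i>0$. Take $x\in\mathcal{R}$ with small $\delta$. Then $v_1,v_2\in[1/5,2]$, and $s$ and $\xi$ are $O(\delta^M)$. Consequently $\partial_{v_i}F=e+(1-\xi_i^2)^{1/2}-1=O(\delta^N)$ and $\nabla_uF=\nabla Q+O(\delta^{2M-1})$. By \eqref{exact},
\begin{equation}\label{gsize}
r(x)\asymp\delta^{N-1},\qquad\mu\asymp\delta^{(N-1)\varrho},\qquad\|d\|=O(\delta^{(N-1)(1-\varrho)})=o(\delta).
\end{equation}
The quadratic form of $\nabla^2\psi(Ax-b)$, written in the variables $(u,s,e,w)$, is
\[
\langle\dot u,\nabla^2Q\,\dot u\rangle+O(\delta^{2M-2})\|\dot u\|^2+\|\dot s-P'(u)\dot u\|^2+\dot e^2-u_1u_2\dot w^2 .
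\]
The first term dominates the second, so $\Lambda=a_1[u_1u_2]_+$ and $\lambda=o(1)$. The variable $w$ decouples in the subproblem, and $w_+=0$. By \eqref{gsize}, $g$ is smooth in the other variables at $y$. The optimality conditions read
\begin{align}
s_++\xi_++\lambda\Delta s&=P(u)+P'(u)\Delta u,\label{eq-s}\\
e_++\Lambda\Delta e+\mu\Delta v_i&=1-(1-\xi_{i+}^2)^{1/2},\qquad i=1,2,\label{eq-v}\\
(K+\nabla^2_{uu}f(x))\Delta u&=-\nabla Q(u)+P'(u)^{\top}(s_+-P(u)).\label{eq-u}
\end{align}

Since $s_{i+}=(v_i+o(1))\xi_{i+}$, equation \eqref{eq-s} gives
\[
\xi_{1+}=\delta^M\Big(\frac{2+S(\phi)}{2+v}+o(1)\Big),\qquad
\xi_{2+}=\delta^M\Big(\frac{2-S(\phi)}{2-v}+o(1)\Big),\qquad s_+=O(\delta^M).
\]
The two fractions are bounded above and away from $0$, and their difference is $4(S(\phi)-v)/(4-v^2)$. Subtracting the equations in \eqref{eq-v} and using \eqref{M1}, we obtain
\begin{equation}\label{gv}
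\Delta v=t\,(S(\phi)-v+o(1)),\qquad t\asymp\delta^{2M}/\mu=O(\delta^{N-8}).
\end{equation}
In particular $|v_+|<3/4$. Adding the same equations gives $(2+2\Lambda+\mu)e_+=(2\Lambda+\mu)e+O(\delta^{2M})$. Hence $e_+=o(\delta^N)$ and $\Delta v_i=O(\delta^{N-8})$. Since $\nabla^2_{uu}f(x)=O(\delta^{N-2})$, equation \eqref{eq-u} gives
\begin{equation}\label{gu}
K\Delta u=-\nabla Q(u)+o(\delta^{N-1}),\qquad\lambda\|\Delta u\|=O(\delta^{N-1}).
\end{equation}

We next check the last condition in the definition of $\mathcal{R}$. Subtracting $s+\xi=P(u)+O(\delta^N)$ from \eqref{eq-s} gives $(1+\lambda)\Delta s+\Delta\xi=O(\delta^N+\delta^{M-1}\|\Delta u\|)$. The function $\xi_i$ increases with $s_i$, and $\partial\xi_i/\partial v_i=O(\delta^M)$ at the points considered. Therefore
\[
\|\Delta s\|=O\big(\delta^N+\delta^{M-1}\|\Delta u\|+\delta^{M+N-8}\big),
\]
and \eqref{gu} gives $\lambda\|\Delta s\|=o(\delta^N)$. By \eqref{eq-s}, \eqref{gsize} and \eqref{M2},
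\[
s_++\xi_+-P(u_+)=-\lambda\Delta s+O(\delta^{M-2}\|\Delta u\|^2)=o(\delta^N).
\]
As $\delta_+/\delta\to1$, the point $y$ lies in the interior of $\mathcal{R}$ relative to the hyperplane $w=0$.

\emph{The unit step.} Along the segment from $x$ to $y$, only the third derivatives of $f$ of types $uuu$ and $uus$ contribute to Taylor's formula. The remainder of the second-order expansion is therefore
\[
O\big(\delta^{N-3}\|\Delta u\|^3+\delta^{M-2}\|\Delta s\|\|\Delta u\|^2\big)=O(\delta^{N-2})\|d\|^2=o(\mu)\|d\|^2 .
\]
Hence $F(y)\le F(x)-(\frac12-o(1))\mu\|d\|^2$, and the unit step passes the test strictly.

\emph{The whole sequence.} On $\mathcal{R}$ we have $F=Q+O(\delta^{2M})\asymp\delta^N$. So if $x^0\in\mathcal{R}$ and $\delta_0$ is small, all iterates lie in $\mathcal{R}$ and $\delta_k\le C\delta_0$. By Proposition \ref{basic} and \eqref{gsize}, $\delta_k\to0$, and so all cluster points are global minimizers. By \eqref{gu}, Lemma \ref{lem-rot} applies with $j=4$. Together with \eqref{gv} it gives
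\[
t\ge c\,\delta^{\,2M-(N-1)\varrho-N+4}\,[\sin2\phi]_+\,\Delta\phi .
\]
The exponent is negative by \eqref{M1}. By Lemma \ref{lem-relax}, $\omega(x^0)$ contains the segment given by $u=s=0$, $w=e=0$ and $|v|\le\frac12$. Finally, the last paragraph of the proof of Theorem \ref{thm-box} applies with $|w|$ in place of $w$. It shows that a full neighborhood of $x^0$ is mapped into $\mathcal{R}$ in one step, which completes the proof.\qed

\end{document}
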